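# Parameterised Complexity of Abduction for All Boolean Co-Clones, up to Randomisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Propositional abduction asks for a set of hypotheses that is consistent with a knowledge base and entails given manifestations. Mahmood, Meier and Schmidt studied this problem and two size-limited variants, parameterised by the number of hypotheses, the size of the explanation, and the number of manifestations. They left the affine co-clones open for the last two parameters, and gave only lower bounds in several other cases. We classify these problems for every finite Boolean constraint language. Randomness enters in two places, both affine. Parameterised by explanation size, the problems are equivalent to maximum-likelihood decoding, and so W[1]-complete under randomised reductions. Parameterised by the number of manifestations, the problem without size limit has a randomised fpt-algorithm. Every other case is in FPT or complete for a parameterised class under deterministic reductions. We also treat the eight co-clones without a finite base, for knowledge bases in clausal form. Two of them yield W[3]-complete problems.

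## 1 Introduction

Parameterised complexity measures running time in terms of the input length $n$ and a parameter $k$. A problem is *fixed-parameter tractable* (in FPT) if it can be solved in time $f(k)\cdot n^{O(1)}$ for a computable $f$. Hardness for one of the classes W[1] ⊆ W[2] ⊆ … ⊆ W[P] is evidence against such an algorithm. For problems beyond NP, hardness alone leaves much unsaid, since a small parameter may still reduce the problem to a few calls of a SAT solver.

Abductive reasoning is a problem of this kind. One is given a knowledge base KB, a set $H$ of hypotheses and a set $M$ of manifestations. An *explanation* is a set $E\subseteq H$ such that $\mathrm{KB}\land E$ is satisfiable and entails $M$. The problem ABD asks for any explanation, while $\mathrm{ABD}_\le$ and $\mathrm{ABD}_=$ ask for one of size at most, or exactly, $s$. Eiter and Gottlob [EG] showed that ABD is $\Sigma_2^P$-complete. Creignou and Zanuttini [CZ] and Nordh and Zanuttini [NZ] classified abduction by the constraint language $S$ of the knowledge base. Fellows et al. [FPRR] began the parameterised analysis, covering general, Horn and Krom formulas.

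The work closest to ours is that of Mahmood, Meier and Schmidt [MMS], who organised the parameterised analysis by the co-clone $\langle S\rangle$ generated by $S$. They asked for a treatment of the affine co-clones and for matching bounds in all cases. They also conjectured W[2]-completeness of $\mathrm{ABD}_\le$ for the parameter $|E|$ between $\mathsf{IM}$ and $\mathsf{IS}_{10}$, and para-$\Sigma_2^P$-hardness for the parameter $|H|$ over $\mathsf{IN}_2$. (We refer throughout to the arXiv version of their paper.) Our main result is the following.

**Theorem 1.** *For every finite Boolean constraint language $S$, the complexity of ABD, $\mathrm{ABD}_\le$ and $\mathrm{ABD}_=$ is as in Table 1. The entries FPT and rFPT denote membership, where rFPT allows one-sided error. MLD denotes fpt-equivalence to maximum-likelihood decoding, which implies W[1]-completeness under randomised reductions. All other entries denote completeness under deterministic fpt-reductions.*

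| Row | Co-clone $\langle S\rangle$ | $\lvert H\rvert$: all three | $\lvert E\rvert$: ≤ and = | $\lvert M\rvert$: ABD | $\lvert M\rvert$: ≤ | $\lvert M\rvert$: = |
|---|---|---|---|---|---|---|
| 1 | within $\mathsf{ID}_1$ or $\mathsf{IS}_{02}$ | FPT | FPT | FPT | FPT | FPT |
| 2 | $\mathsf{IM}$ to $\mathsf{IV}_2$ | FPT | W[2] | FPT | FPT | FPT |
| 3 | $\mathsf{IS}^2_1$ to $\mathsf{IS}_{12}$ | FPT | ≤: FPT, =: W[1] | FPT | FPT | para-NP |
| 4 | $\mathsf{IS}^2_{11}$ to $\mathsf{IS}_{10}$, and $\mathsf{ID}_2$ | FPT | W[2] • | W[1] • | W[1] • | para-NP |
| 5 | $\mathsf{IE},\mathsf{IE}_1$ | FPT | W[P] | FPT | para-NP | para-NP |
| 6 | $\mathsf{IE}_0,\mathsf{IE}_2$ | FPT | W[P] | para-NP | para-NP | para-NP |
| 7 | $\mathsf{IL},\mathsf{IL}_1$ | FPT | MLD • | FPT | para-NP • | para-NP • |
| 8 | $\mathsf{IL}_0,\mathsf{IL}_2,\mathsf{IL}_3$ | FPT | MLD • | rFPT • | para-NP • | para-NP • |
| 9 | $\mathsf{IN},\mathsf{II},\mathsf{II}_1$ | para-coNP • | $\exists^k$coNP • | para-coNP | para-$\Sigma_2^P$ • | para-$\Sigma_2^P$ • |
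| 10 | $\mathsf{IN}_2,\mathsf{II}_0,\mathsf{BR}$ | $\mathrm{FPT}^{\mathrm{NP}}$[few] • | $\exists^k$DP • | para-$\Sigma_2^P$ | para-$\Sigma_2^P$ | para-$\Sigma_2^P$ |

*Table 1. Entries marked • contain cases that [MMS] leaves open or without matching bounds. The others are in [MMS] or follow from classical results. With the number of variables as parameter, all problems are in FPT [FPRR].*

Row 4 confirms the first conjecture for finite languages. If negative clauses of unbounded width are allowed, the problem becomes W[3]-complete instead (Theorem 18). Row 10 refutes the second conjecture unless the polynomial hierarchy collapses. The algorithm in row 8 takes time $2^{|M|}n^{O(1)}$, and the base 2 is optimal under the Set Cover Conjecture for randomised algorithms.

Statements marked ⋆ are proved in the appendix.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. The class DP consists of the differences of two NP languages.

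**Parameterised Complexity Theory.** We follow Flum and Grohe [FG]. A parameterised problem $P$ is in para-$\mathcal C$ if there are $L\in\mathcal C$ and a computable $\pi$ with $(x,k)\in P\Leftrightarrow(x,\pi(k))\in L$. A problem that is $\mathcal C$-hard for one fixed parameter value is para-$\mathcal C$-hard.

The class rFPT contains the problems with a randomised fpt-algorithm that rejects all no-instances and accepts each yes-instance with probability at least $3/4$. The class $\mathrm{FPT}^{\mathrm{NP}}$[few] contains the problems solvable in fpt-time with at most $f(k)$ SAT queries, for a computable $f$ (see [dH]).

We put $P$ in $\exists^k\mathcal C$ if there are $Q\in\text{para-}\mathcal C$ and a computable $f\ge1$ such that
$$(x,k)\in P\iff ((x,z),k)\in Q\ \text{ for some } z\in[\,|x|+2\,]^{f(k)}.$$
Thus $\exists^k$P is W[P], and $\exists^k$coNP is the class $\Sigma_2^P[k*]$ of de Haan and Szeider [dHS]. We introduce $\exists^k$DP by analogy. It contains para-NP, whereas every slice of a problem in $\exists^k$coNP is in coNP. So the two classes differ unless NP = coNP.

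A $\Sigma_{t,1}$-sentence is a prenex first-order sentence with an initial block of existential quantifiers, followed by $t-1$ single alternating quantifiers.

**Proposition 2** ([FG, Chapter 7]). *For $t\ge1$, model checking of $\Sigma_{t,1}$-sentences, parameterised by their length, is W[t]-complete. Deciding whether a formula $\bigwedge_i\bigvee_j\bigwedge_l\neg x_{ijl}$ has a model of weight $k$ is W[3]-complete.*

In *maximum-likelihood decoding* (MLD) we are given $a_1,\dots,a_n,b\in\mathbb F_2^d$ and the parameter $k$. The question is whether $b$ is a sum of at most $k$ of the $a_i$.

**Proposition 3** ([BMT, DFVW]). *MLD is NP-complete, W[1]-hard, and in W[2].*

**Constraints and $S$-formulas.** A constraint language $S$ is a set of non-empty Boolean relations. It is finite except in Section 3.4. An $S$-formula is a conjunction of constraints over $S$. The co-clone $\langle S\rangle$ consists of the relations definable from $S$ and equality by conjunction and existential quantification.

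We name co-clones as in [MMS, Table 1]. By Post's lattice, every $S$ belongs to exactly one row of our Table 1. We use the following descriptions.

- $\mathsf{II}_0$ and $\mathsf{II}_1$ consist of the relations containing the all-zero and the all-one tuple, respectively. $\mathsf{IN}_2$ consists of the relations closed under complementing all coordinates, and $\mathsf{IN}=\mathsf{IN}_2\cap\mathsf{II}_0$. $\mathsf{BR}$ contains all relations.
- $\mathsf{IL}_2$ is given by linear equations over $\mathbb F_2$. They are homogeneous for $\mathsf{IL}_0$, have an even number of variables for $\mathsf{IL}_3$, and satisfy both conditions for $\mathsf{IL}$.
- $\mathsf{IS}_{11}$ is given by implications $x\to y$ and negative clauses, and $\mathsf{IS}_1$ by equalities and negative clauses. Adding positive unit clauses gives $\mathsf{IS}_{10}$ and $\mathsf{IS}_{12}$, respectively. The duals of these four are $\mathsf{IS}_{01},\mathsf{IS}_0,\mathsf{IS}_{00},\mathsf{IS}_{02}$.

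**Abduction.** An instance over $S$ consists of an $S$-formula KB, sets $H$ and $M$ of variables and, for the size-limited variants, a number $s$. The parameter $|E|$ means $s$. We call $E\subseteq H$ *consistent* if $\mathrm{KB}\land E$ is satisfiable.

### 2.1 Base Independence

**Proposition 4** ([MMS, Lemmas 7 and 8]). *Suppose that $\langle S\rangle$ lies neither in $\mathsf{IS}_{02}$ nor in $\mathsf{IS}_{12}$, and let $S'\subseteq\langle S\rangle$ be finite. Then an instance over $S'$ can be turned in polynomial time into an instance over $S$ with the same $H$, the same $M$ and the same explanations.*

The assumption holds in rows 4–10. Our hardness proofs may therefore use any fixed finite subset of $\langle S\rangle$.

## 3 Complexity results for abductive reasoning

We begin by describing the explanations for two kinds of knowledge bases.

Let KB be a satisfiable system of linear equations. Gaussian elimination parameterises its models by $\mathbb F_2^d$, so that each variable $x$ becomes an affine function on $\mathbb F_2^d$. Let $\lambda(x)\in\mathbb F_2^{d+1}$ be the coefficient vector of the function $1+x$, and let $u$ be that of the constant function 1.

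**Lemma 5.** *In this situation, $E$ is an explanation if and only if the span of $\lambda(E)$ contains $\lambda(M)$ but not $u$.*

*Proof.* The models of $\mathrm{KB}\land E$ are the common zeros of the functions in $\lambda(E)$. Such a zero exists if and only if $u$ is outside their span. In that case an affine function vanishes on all common zeros if and only if it lies in the span. ∎

Next let KB consist of implications, positive unit clauses and negative clauses. Let $\mathrm{cl}(E)$ be the set of variables reachable along implications from $E$ or from a positive unit clause.

**Lemma 6.** *In this situation, $E$ is an explanation if and only if $M\subseteq\mathrm{cl}(E)$ and every negative clause has a variable outside $\mathrm{cl}(E)$. If negative clauses have width at most $\ell$, then $E$ is consistent if and only if all its subsets of size at most $\ell$ are.*

*Proof.* The set $\mathrm{cl}(E)$ is the least model of $E$, the implications and the positive unit clauses. This gives the first claim. The second follows from $\mathrm{cl}(E)=\mathrm{cl}(\emptyset)\cup\bigcup_{h\in E}\mathrm{cl}(\{h\})$. ∎

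#### Intractable cases

One construction gives all lower bounds in rows 9 and 10. A *selection instance* consists of unary numbers $k,n\ge1$ and circuits $\varphi(z,y)$ and $\psi(z,y)$, where $z$ encodes an element of $[n]^k$. We call $z$ *good* if $\varphi(z,\cdot)$ is satisfiable and $\psi(z,\cdot)$ is not. Put
$$H_0=\{h_{ij}\mid i\in[k],\,j\in[n]\},\qquad E_z=\{h_{i,z_i}\mid i\in[k]\}.$$

**Lemma 7.** *In each of the following cases, a selection instance can be turned in polynomial time into an abduction instance over $S$ with $|M|=1$ and the stated property.*

1. *If $\mathsf{II}_0\subseteq\langle S\rangle$, then $H=H_0$ and the explanations are the sets $E_z$ with $z$ good.*
2. *If $\mathsf{IN}_2\subseteq\langle S\rangle$, then $H=H_0\cup\{t\}$ and the explanations are the sets $E_z\cup\{t\}$ with $z$ good.*
3. *If $\mathsf{IN}\subseteq\langle S\rangle$ and $\varphi$ is constantly true, then $H=H_0$ and the explanations of size at most $k$ are the sets $E_z$ with $z$ good.*

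*Proof.* Call $A\subseteq H_0$ *covering* if for each $i$ it contains some $h_{ij}$. Consider the following pairs:

- (a) $(A,0)$, where $A$ is not covering;
- (b) $(E_z,0)$, where $\psi(z,\cdot)$ is satisfiable;
- (c) $(E_z,1)$, where $\varphi(z,\cdot)$ is satisfiable;
- (d) $(\emptyset,1)$.

The usual translation of circuits gives a 3-CNF $\Theta$ over $H_0$, a variable $m$ and auxiliary variables, whose models realise exactly these pairs as (true hypotheses, value of $m$). We may assume that each variable occurs in a clause.

An explanation of $m$ under $\Theta$ is covering by (a). It is contained in a set of type (c), so it equals that set $E_z$, and $z$ is good by (b). Conversely, $E_z$ explains $m$ for every good $z$.

We now move into the required co-clones by simulating constants with fresh variables, as is done in [CZ, NZ].

(1.) Replace each clause $C(x_1,x_2,x_3)$ by the $\mathsf{II}_0$-constraint
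$$(t\land C(x_1,x_2,x_3))\lor(t=x_1=x_2=x_3=0).$$
The models are those of $\Theta$ with $t=1$, and the all-zero assignment. The latter satisfies no non-empty $E$ and falsifies $m$. Hence the explanations do not change.

(2.) Replace each clause by the $\mathsf{IN}_2$-constraint
$$(t\land C(x_1,x_2,x_3))\lor(\neg t\land C(\neg x_1,\neg x_2,\neg x_3)).$$
The models are those of $\Theta$ with $t=1$, and their complements. The complement of a model of type (d) satisfies all of $H_0$ and falsifies $m$. So every explanation contains $t$, and the claim follows.

(3.) Let $\Theta_0$ be a 3-CNF whose models realise on $H_0$ exactly the sets in (a) and (b). Replace each of its clauses by the $\mathsf{IN}$-constraint
$$(t\ne f\land C(x_1\oplus f,x_2\oplus f,x_3\oplus f))\lor(t=f=x_1=x_2=x_3),$$
and let $M=\{f\}$. The all-one assignment is a model, so every $E$ is consistent. The models with $f=0$ are the all-zero assignment and the models of $\Theta_0$ with $t=1$. As $\Theta_0$ is satisfiable, $E$ is an explanation if and only if $\Theta_0\land E$ is unsatisfiable. For $|E|\le k$ this means that $E=E_z$ for a good $z$. ∎

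**Lemma 8.** *If $\mathsf{IL}\subseteq\langle S\rangle$, then MLD reduces in polynomial time to $\mathrm{ABD}_\le$ and to $\mathrm{ABD}_=$ over $S$, with $|M|=1$ and $s\le k+1$.*

*Proof.* We first make $k$ odd. If it is even, append a coordinate that is 1 in $b$ and 0 in all $a_i$, add the unit vector of this coordinate, and increase $k$ by one. Then add $k$ zero vectors to the list.

Take variables $t,z_1,\dots,z_d$, and define hypotheses $h_i$ and a manifestation $m$ by
$$h_i=t+\sum_{j:\,a_i[j]=1}(z_j+t),\qquad m=t+\sum_{j:\,b[j]=1}(z_j+t).$$
With auxiliary variables for partial sums, this needs only equations $p'=p+z_j+t$ and $p'=p$. Both are in $\mathsf{IL}$. The all-one assignment is a model, so every $E$ is consistent.

With respect to the independent functions $1+t,z_1+t,\dots,z_d+t$, we have $\lambda(h_i)=(1,a_i)$ and $\lambda(m)=(1,b)$. By Lemma 5, $E$ is an explanation if and only if an odd number of its vectors sum to $b$. Put $s=k$. A sum of at most $k$ vectors can be made odd with a zero vector, and the explanation can then be padded to size exactly $k$. ∎

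#### Fixed-parameter tractable cases

Lemma 5 leads to a question about hyperplanes of binary matroids. It is closely related to finding a circuit through prescribed elements. For that problem, Seymour [Sey] solved the case of three elements in binary matroids (see also [GGW]), and Fomin et al. [FGLS] gave an fpt-algorithm for regular matroids. For graphs, Björklund, Husfeldt and Taslaman [BHT] obtained time $2^kn^{O(1)}$ by testing a polynomial in characteristic two. We follow that strategy with a different polynomial.

**Lemma 9 (⋆).** *Let $(a_e)_{e\in N}$ span $W=\mathbb F_2^r$, and let $\alpha_1,\dots,\alpha_k\in W$, where $r,k\ge1$. In time $2^k(|N|+k)^{O(1)}$ one can decide, with one-sided error, whether there is a linear form $y$ on $W$ such that $y(\alpha_1)=\dots=y(\alpha_k)=1$ and $\ker y$ is spanned by some of the $a_e$. No-instances are always rejected.*

**Lemma 10.** *If $\langle S\rangle\subseteq\mathsf{IL}_2$, then ABD has an rFPT-algorithm running in time $2^{|M|}n^{O(1)}$.*

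*Proof.* Reject if KB is unsatisfiable. Let $W$ be the span of $\lambda(H)$. By Lemma 5 we can reject if $\lambda(M)\not\subseteq W$, and otherwise accept if $u\notin W$.

In the remaining case apply Lemma 9 to the vectors $\lambda(h)$, $h\in H$. As the $\alpha_i$, take $u$ and the vectors $u+\lambda(m)$, $m\in M$. This asks for a hyperplane of $W$ that is spanned by hypotheses, contains $\lambda(M)$, and avoids $u$.

The hypotheses spanning such a hyperplane form an explanation. Conversely, let $E$ be an explanation. Choose a basis of its span from $\lambda(E)$, add $u$, and extend to a basis of $W$ by vectors from $\lambda(H)$. Removing $u$ leaves a basis of a suitable hyperplane. ∎

The Set Cover Conjecture [CDL+] states that for every $\varepsilon>0$ there is a $\Delta$ such that Set Cover with $n$ elements and sets of size at most $\Delta$ cannot be solved in time $(2-\varepsilon)^nn^{O(1)}$. We use its version for randomised algorithms.

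**Lemma 11 (⋆).** *Let $S$ be in row 8 and $\varepsilon>0$. Under this conjecture, ABD over $S$ has no randomised algorithm running in time $(2-\varepsilon)^{|M|}n^{O(1)}$.*

### 3.1 Parameter 'number of hypotheses' |H|

**Theorem 12.** *Parameterised by $|H|$, the problems ABD, $\mathrm{ABD}_\le$ and $\mathrm{ABD}_=$ are*

1. *$\mathrm{FPT}^{\mathrm{NP}}$[few]-complete in row 10,*
2. *para-coNP-complete in row 9,*
3. *in FPT in rows 1–8.*

*Proof.* (1.) Two SAT queries for each subset of $H$ suffice.

For hardness, take an fpt-algorithm that asks at most $q=f(k)$ queries. Simulate it on each answer string $z\in\{0,1\}^q$, rejecting if it exceeds its time or query bound. If the run accepts, let $\varphi(z,\cdot)$ be the conjunction, on disjoint variables, of the queries answered 'yes'. Otherwise let it be false. Let $\psi(z,\cdot)$ be the disjunction of the queries answered 'no'.

Then $z$ is good if and only if the run accepts and all answers it uses are correct. This is a selection instance with one coordinate ranging over $2^q$ values. Lemma 7(1) or (2) gives a reduction to all three problems, with $|H|\le2^q+1$ and $s=1$ or $s=2$, respectively.

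(2.) In row 9 the all-one assignment is a model, so every $E$ is consistent. A nondeterministic fpt-algorithm for the complement guesses, for each $E$ of admissible size, a model of $\mathrm{KB}\land E$ that falsifies a manifestation. Lemma 7(3) with $k=n=1$ gives coNP-hardness for $|H|=|M|=s=1$.

(3.) This is [MMS, Theorem 22]. ∎

**Corollary 13.** *Unless the polynomial hierarchy collapses, the problems in Theorem 12(1) are neither para-$\Sigma_2^P$-hard nor in para-DP.*

*Proof.* In the first case, a $\Sigma_2^P$-complete problem with a constant parameter would be in $\mathrm{FPT}^{\mathrm{NP}}$[few]. Then $\Sigma_2^P=\mathrm P^{\mathrm{NP}}$. In the second case, every language decidable with constantly many SAT queries would be in DP. Then the Boolean hierarchy collapses, and so does the polynomial hierarchy [Kad]. ∎

### 3.2 Parameter 'size of the explanation' |E|

Two lemmas give the upper bounds for affine languages. The second adapts the hashing argument that Abboud, Lewi and Williams [ALW] used for $k$-SUM.

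**Lemma 14 (⋆).** *If $\langle S\rangle\subseteq\mathsf{IL}_2$, then $\mathrm{ABD}_\le$ and $\mathrm{ABD}_=$, parameterised by $|E|$, have deterministic fpt-reductions to MLD.*

**Lemma 15 (⋆).** *MLD has a randomised fpt-reduction to a problem in W[1]. It always preserves yes-instances, and preserves each no-instance with probability at least $3/4$.*

**Theorem 16.** *Parameterised by $|E|$, the problems $\mathrm{ABD}_\le$ and $\mathrm{ABD}_=$ are*

1. *$\exists^k$DP-complete in row 10,*
2. *$\exists^k$coNP-complete in row 9,*
3. *fpt-equivalent to MLD in rows 7 and 8, and so W[1]-complete under randomised reductions,*
4. *W[2]-complete in row 4,*
5. *as stated in Table 1 in the other rows.*

*The lower bounds in 1–3 hold already for $|M|=1$.*

*Proof.* (1.+2.) For membership, let $z$ list the elements of $E$, padded with a dummy value. Checking that $E$ is an explanation of admissible size is in DP. In row 9 it is in coNP, because consistency is automatic.

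For hardness, let $P\in\exists^k$DP be given by $Q$ and $f$. From $(x,k)$, the Cook–Levin construction yields in fpt-time a selection instance with $f(k)$ coordinates, in which $z$ is good if and only if $((x,z),k)\in Q$. Apply Lemma 7(1) with $s=f(k)$, or Lemma 7(2) with $s=f(k)+1$. If $P\in\exists^k$coNP, then $\varphi$ can be taken constantly true, and we apply Lemma 7(3) with $s=f(k)$.

(3.) Combine Lemmas 8, 14 and 15 with Proposition 3.

(4.) Hardness, the variant $\mathrm{ABD}_=$ and the co-clone $\mathsf{ID}_2$ are covered in [MMS, Section 3.2]. It remains to place $\mathrm{ABD}_\le$ in W[2] for $\langle S\rangle\subseteq\mathsf{IS}_{10}$.

Since $S$ is finite, negative clauses have width at most some constant $\ell\ge1$. Add a dummy element $\bot$ standing for 'no hypothesis'. In polynomial time we compute two relations:

- $\mathrm{Con}(x_1,\dots,x_\ell)$ holds if $\{x_1,\dots,x_\ell\}\setminus\{\bot\}$ is a consistent subset of $H$;
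- $\mathrm{Cl}(x,v)$ holds if $x\in H\cup\{\bot\}$ and $v\in\mathrm{cl}(\{x\}\setminus\{\bot\})$.

The case $s=0$ is decided directly. For $s\ge1$, Lemma 6 shows that an explanation of size at most $s$ exists if and only if
$$\exists x_1\dots\exists x_s\,\forall v\ \Big[\bigwedge_{i_1,\dots,i_\ell\in[s]}\mathrm{Con}(x_{i_1},\dots,x_{i_\ell})\ \land\ \Big(v\in M\to\bigvee_{i\in[s]}\mathrm{Cl}(x_i,v)\Big)\Big].\tag{1}$$
This is a $\Sigma_{2,1}$-sentence, so Proposition 2 applies.

(5.) This is [MMS, Theorem 23]. ∎

### 3.3 Parameter 'number of manifestations' |M|

For this parameter, a size limit makes the problem harder in rows 7, 8 and 9.

**Theorem 17.** *Let the parameter be $|M|$.*

1. *In row 10, all three problems are para-$\Sigma_2^P$-complete.*
2. *In row 9, ABD is para-coNP-complete, while $\mathrm{ABD}_\le$ and $\mathrm{ABD}_=$ are para-$\Sigma_2^P$-complete.*
3. *In rows 7 and 8, $\mathrm{ABD}_\le$ and $\mathrm{ABD}_=$ are para-NP-complete. ABD is in FPT in row 7 and in rFPT in row 8.*
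4. *In row 4, ABD and $\mathrm{ABD}_\le$ are W[1]-complete.*
5. *The other cases are as stated in Table 1.*

*Proof.* (1.+2.) All three classical problems are in $\Sigma_2^P$. A sentence $\exists z_1\dots z_k\,\forall y\,\neg\psi(z,y)$ is a selection instance with $n=2$ and $\varphi$ true. So Lemma 7 gives the claimed $\Sigma_2^P$-hardness for $|M|=1$. In row 9, ABD just asks whether $\mathrm{KB}\land H\models M$. This is in coNP, and hardness for $|M|=1$ was shown in Theorem 12(2).

(3.) The size-limited problems are in NP by Lemma 5. They are NP-hard for $|M|=1$ by Lemma 8 and Proposition 3. In row 7 every set is consistent, so for ABD it suffices to test $E=H$. For row 8 use Lemma 10.

(4.) Hardness and the co-clone $\mathsf{ID}_2$ are covered in [MMS, Section 3.3]. Let $\langle S\rangle\subseteq\mathsf{IS}_{10}$. By Lemma 6, a minimal explanation has at most $|M|$ elements. We may therefore assume $s\le|M|$, and take $s=|M|$ for ABD. In (1), replace the universal quantifier by a conjunction over $M$, using one unary relation $\mathrm{Cl}(\cdot,m)$ for each $m\in M$. The resulting sentence is existential, and its length is bounded in terms of $|M|$.

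(5.) These cases are in [MMS, Section 3.3], apart from ABD over $\mathsf{IE}_0$. That problem is in NP, and a standard reduction for Horn abduction (compare [SL]) gives hardness.

Given a CNF, take a hypothesis $h_l$ for each literal $l$ and a variable $c_j$ for each clause. Add the clauses $\neg h_x\lor\neg h_{\neg x}$, the implications $h_l\to c_j$ for $l$ in clause $j$, and $\bigwedge_jc_j\to m$. Split the last one into clauses of the form $x\land y\to z$. Then $m$ has an explanation if and only if the CNF is satisfiable. ∎

Theorems 12, 16 and 17 together prove Theorem 1.

### 3.4 Clauses of unbounded width

The eight $\mathsf{IS}$ co-clones of unbounded width described in Section 2 have no finite base. For them we let KB be any set of clauses of the corresponding types. Unbounded negative clauses then cost one more quantifier. A similar colouring argument appears in the W[3]-hardness proof of Bläsius et al. [BFL+] for extending minimal hitting sets.

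**Theorem 18.** *For clausal knowledge bases over $\mathsf{IS}_{11}$ or $\mathsf{IS}_{10}$ of unbounded width, the following problems are W[3]-complete:*

1. *$\mathrm{ABD}_\le$ and $\mathrm{ABD}_=$ parameterised by $|E|$,*
2. *ABD and $\mathrm{ABD}_\le$ parameterised by $|M|$.*

*All other entries of Table 1 remain valid for the eight co-clones.*

*Proof.* For membership, add the negative clauses as elements to the structure used in (1), and drop Con. Let the $x_i$ range over $H\cup\{\bot\}$. By Lemma 6, an explanation of size at most $s\ge1$ exists if and only if
$$\exists x_1\dots\exists x_s\,\forall c\,\exists v\ \Big[\Big(c\in M\to\bigvee_i\mathrm{Cl}(x_i,c)\Big)\land\Big(c\text{ is a negative clause}\to v\text{ occurs in }c\land\bigwedge_i\neg\mathrm{Cl}(x_i,v)\Big)\Big].$$
This is a $\Sigma_{3,1}$-sentence. For $\mathrm{ABD}_=$, require the $x_i$ to be distinct and different from $\bot$. For the parameter $|M|$, we may again assume $s\le|M|$.

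For hardness, take a formula $\bigwedge_i\bigvee_j\bigwedge_l\neg x_{ijl}$ and a weight $k$. Introduce a hypothesis $h_{c,x}$ for each $c\in[k]$ and each variable $x$. Put $M=\{m_1,\dots,m_k\}$ and $s=k$. The knowledge base consists of
$$h_{c,x}\to m_c,\qquad h_{c,x}\to x,\qquad \neg h_{c,x}\lor\neg h_{c',x}\ \ (c\ne c'),\qquad x_{ijl}\to v_{ij},\qquad \bigvee_j\neg v_{ij}.$$
A model $\{x_1,\dots,x_k\}$ of the formula gives the explanation $\{h_{c,x_c}\mid c\in[k]\}$. Conversely, every explanation contains a consistent set of this form. The $x_c$ are then distinct, and by Lemma 6 they form a model. Now apply Proposition 2.

For the other entries, the lower bounds are inherited from finite sublanguages. Long positive clauses split into dual Horn clauses of width three, and long negative clauses split into Horn clauses of width three. Rows 2 and 6 therefore give the upper bounds for $|H|$, all para-NP upper bounds, and all upper bounds for $\mathsf{IS}_{01}$ and $\mathsf{IS}_{00}$.

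It remains to treat knowledge bases over $\mathsf{IS}_{02}$ or $\mathsf{IS}_{12}$. Assume that KB is satisfiable, and remove from $M$ the variables it entails. The equalities divide the variables into classes. A consistent $E$ entails $m\in M$ if and only if it meets the class of $m$. Indeed, if $E$ misses that class, we obtain a countermodel as follows. For $\mathsf{IS}_{12}$, take the least model of $\mathrm{KB}\land E$. For $\mathsf{IS}_{02}$, take the greatest model of KB and set the class of $m$ to 0.

So a minimal explanation picks one hypothesis from each class meeting $M$, and all such choices are equivalent under KB. Hence ABD and $\mathrm{ABD}_\le$ are in P. Over $\mathsf{IS}_{02}$, any individually consistent hypotheses can be added to an explanation, so $\mathrm{ABD}_=$ is in P as well.

For $\mathrm{ABD}_=$ over $\mathsf{IS}_{12}$, reject if more than $s$ classes meet $M$. Write each negative clause as the tuple of its distinct classes that KB does not entail. Tuples longer than $s$ cannot be violated. Store the others in relations of arity at most $s$. An existential sentence now chooses $s$ distinct hypotheses and their classes. It states that each class meeting $M$ is chosen and that no tuple of chosen classes is stored. This gives membership in W[1] for the parameter $|E|$. ∎

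## 4 Conclusion

We classified three abduction problems under the parameters $|H|$, $|E|$ and $|M|$, for all finite Boolean constraint languages and for the eight clausal co-clones of unbounded width. Two derandomisation questions remain. We do not know whether ABD in row 8 has a deterministic fpt-algorithm for the parameter $|M|$. We also do not know whether the affine problems with parameter $|E|$ belong to W[1]. By Theorem 16, they do if and only if maximum-likelihood decoding does.

## A Omitted proof details

### A.1 Fixed-parameter tractable cases

We prepare the proof of Lemma 9. Take indeterminates $w_e$, $e\in N$, and compute in characteristic two. Write $w^X=\prod_{e\in X}w_e$ and $\partial_e=\partial/\partial w_e$. We call $X\subseteq N$ independent, or a basis of a subspace, if the family $(a_e)_{e\in X}$ is.

For a non-zero linear form $y$, a set $I\subseteq[k]$ and a vector $v\in W$, define
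$$Z=\sum_{B\text{ basis of }W}w^B,\qquad \mu(y)=\sum_{X\text{ basis of }\ker y}w^X,\qquad g_I(y)=\prod_{i\in I}y(\alpha_i),$$
$$P_I=\sum_{y\ne0}\mu(y)g_I(y),\qquad P_I(v)=\sum_{y\ne0}\mu(y)g_I(y)\,y(v).$$
Note that $P_\emptyset(v)$ is the sum of $w^X$ over all $X$ that form a basis of $W$ together with $v$.

A basis of $\ker y$ determines $y$, so no monomials cancel in $P_{[k]}$. The form sought in Lemma 9 therefore exists if and only if $P_{[k]}\ne0$. The next three claims show how to evaluate this polynomial.

**Claim 19.** *Let $y\ne0$ and $0\ne v\in\ker y$. Let $\nu(y)$ be the sum of $w^X$ over all $X$ that form a basis of $\ker y$ together with $v$. Then*
$$Z\,\nu(y)+P_\emptyset(v)\,\mu(y)=\sum_{\{y',y''\}}\mu(y')\mu(y''),\tag{2}$$
*where the sum runs over the unordered pairs with $y'+y''=y$ and $y'(v)=y''(v)=1$.*

*Proof.* Each product in (2) enumerates pairs of subsets of $N$. We compare the coefficients of $(w^D)^2w^T$, where $D$ is the intersection of a pair and $T$ its symmetric difference.

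On both sides the coefficient is zero unless $D$ lies in $\ker y$ and is independent together with $v$. In that case we factor out the span of $D$ and discard the elements outside $T$. So we may assume that $D=\emptyset$ and $|T|=2r-2$, and we count partitions of $T$ modulo 2. Put
$$T_0=\{e\in T\mid y(a_e)=0\},\qquad C=T\setminus T_0,\qquad U=\operatorname{span}\{a_e\mid e\in T_0\}.$$

We use Laplace expansion in the following form. A family of $\dim W_1+\dim W_2$ vectors $(p_j,q_j)\in W_1\oplus W_2$ is independent if and only if its index set has an odd number of splits into two parts such that the $p_j$ of the first part are a basis of $W_1$ and the $q_j$ of the second are a basis of $W_2$. We also use the automorphism $\sigma(p,q)=(p+q,q)$ of $W\oplus W$.

*The left side.* In $W\oplus\ker y$, consider the vectors
$$(a_e,0)\ \ (e\in C),\qquad (a_e,a_e)\ \ (e\in T_0),\qquad (v,v).$$
The splits with $v$ in the second part are counted by $Z\nu(y)$. Those with $v$ in the first part are counted by $P_\emptyset(v)\mu(y)$. The map $\sigma$ sends the three kinds of vectors to $(a_e,0)$, $(0,a_e)$ and $(0,v)$. Hence the left coefficient is 1 if and only if
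$$C\text{ is a basis of }W,\text{ and }T_0\text{ together with }v\text{ is a basis of }\ker y.\tag{3}$$

*The right side.* The forms $y'$ and $y''$ agree on $T_0$, and each element must lie in one of their kernels. So a pair can contribute only if $y'$ belongs to the space $U^\perp$ of forms vanishing on $U$.

For such a pair, consider the following vectors in $\ker y'\oplus\ker y''$. For $e\in T_0$ take $(a_e,a_e)$. For $e\in C$ take $(a_e,0)$ if $y'(a_e)=0$, and $(0,a_e)$ otherwise. Laplace expansion and $\sigma$ show that the pair contributes 1 if and only if the vectors
$$(0,a_e)\ \ (e\in T_0),\qquad (a_e,\ y'(a_e)\,a_e)\ \ (e\in C)\tag{4}$$
are independent.

If $T_0$ is dependent or $v\in U$, both coefficients are therefore zero. Otherwise write $\dim U^\perp=p+2$ with $p\ge0$. Then $|T_0|=r-p-2$ and $|C|=r+p$. Choose a basis $y,\eta_0,\eta_1,\dots,\eta_p$ of $U^\perp$ with $\eta_0(v)=1$ and $\eta_i(v)=0$ for $i\ge1$. Every unordered pair in $U^\perp$ has exactly one member of the form
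$$y'=\eta_0+t_1\eta_1+\dots+t_p\eta_p,\qquad t\in\mathbb F_2^p.$$

Regard linear forms as functions on $C$, and let $\xi_1,\dots,\xi_r$ be the coordinate forms. Factor out $0\oplus U$ in (4). We see that these vectors are independent if and only if the $\xi_j$ and the pointwise products $y'\eta$, $\eta\in U^\perp$, span $\mathbb F_2^C$.

The forms $y,y',\eta_1,\dots,\eta_p$ are a basis of $U^\perp$. On $C$ we have $y'y=y'y'=y'$, which lies in the span of the $\xi_j$. So the right coefficient is
$$\sum_{t\in\mathbb F_2^p}\det(\xi_1,\dots,\xi_r,\ y'\eta_1,\dots,y'\eta_p).\tag{5}$$

*Comparison.* If $p=0$, then (5) is 1 exactly when $C$ is a basis of $W$. This agrees with (3), since $T_0$ and $v$ then give $r-1$ independent vectors in $\ker y$.

If $p>0$, then (3) fails, and we must show that (5) is zero. Expand the determinant linearly in its last $p$ rows. A monomial in $t$ has a non-zero sum over $\mathbb F_2^p$ only if it contains all $p$ variables. Thus (5) equals
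$$\sum_{\pi\text{ permutation of }[p]}\det(\xi_1,\dots,\xi_r,\ \eta_{\pi(1)}\eta_1,\dots,\eta_{\pi(p)}\eta_p).$$
The permutations $\pi$ and $\pi^{-1}$ give the same rows up to order, so they cancel unless $\pi$ is an involution. An involution has a 2-cycle or a fixed point. A 2-cycle gives two equal rows. A fixed point gives the row $\eta_i\eta_i=\eta_i$, which lies in the span of the $\xi_j$. In both cases the determinant is zero. ∎

For $|I|\ge2$, write $J\prec I$ if $J$ is a proper subset of $I$ containing $\min I$.

**Claim 20.** *For $|I|\ge2$ and $e\in N$,*
$$Z\,\partial_eP_I+P_I\,\partial_eZ=\sum_{J\prec I}P_J(a_e)\,P_{I\setminus J}(a_e).$$

*Proof.* Put $v=a_e$. If $v=0$, both sides vanish. Otherwise $\partial_eZ=P_\emptyset(v)$. Moreover, $\partial_e\mu(y)$ equals $\nu(y)$ if $y(v)=0$, and is zero if $y(v)=1$.

Multiply (2) by $g_I(y)$ and sum over all $y\ne0$ with $y(v)=0$. The left side becomes
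$$Z\,\partial_eP_I+P_I\,\partial_eZ+P_I(v)P_\emptyset(v).$$
The right side becomes the sum of $\mu(y')\mu(y'')g_I(y'+y'')$ over all two-element subsets of $Y=\{y'\mid y'(v)=1\}$. Expand
$$g_I(y'+y'')=\sum_{J\subseteq I}g_J(y')\,g_{I\setminus J}(y'')$$
and group each $J$ with its complement. This turns the sum into one over ordered pairs $y'\neq y''$ and sets $J$ containing $\min I$. It equals
$$\sum_{\min I\in J\subseteq I}\Big(P_J(v)P_{I\setminus J}(v)+\sum_{y'\in Y}\mu(y')^2g_I(y')\Big).$$
The inner sum occurs $2^{|I|-1}$ times, so it cancels. The term for $J=I$ cancels $P_I(v)P_\emptyset(v)$ on the left. ∎

Now write linear forms as column vectors, and put
$$L=\sum_ew_e\,a_ea_e^{\mathsf T},\qquad \phi_I=Z^{-1}\sum_{y\ne0}\mu(y)g_I(y)\,y.$$
Then $a_e^{\mathsf T}\phi_I=P_I(a_e)/Z$. The Cauchy–Binet formula gives $\det L=Z\ne0$.

**Claim 21.** *We have $L\phi_{\{i\}}=\alpha_i$ for $i\in[k]$. For $|I|\ge2$,*
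$$L\phi_I=\sum_ew_e^2\,a_e\sum_{J\prec I}(a_e^{\mathsf T}\phi_J)(a_e^{\mathsf T}\phi_{I\setminus J}).\tag{6}$$

*Proof.* By definition, $Z\,L\phi_I=\sum_ew_eP_I(a_e)\,a_e$.

Let $I=\{i\}$. The terms of this sum correspond to pairs of a basis $B$ of $W$ and an element $e\in B$. Here $y$ is the non-zero form vanishing on $B\setminus\{e\}$, so $y(\alpha_i)$ is the coordinate of $\alpha_i$ at $e$ in the basis $B$. Each $B$ thus contributes $w^B\alpha_i$, and the sum is $Z\alpha_i$.

For (6), we first show that
$$\sum_ew_e^2(\partial_eZ)\,a_e=Z\sum_ew_ea_e.\tag{7}$$
The difference of the two sides is $\sum_B\sum_{e\notin B}w^{B\cup\{e\}}a_e$. Fix a spanning set $T$ of size $r+1$. The elements $e$ for which $T\setminus\{e\}$ is a basis form the support of the unique linear dependency in $T$. Their vectors sum to zero, which proves (7).

The same argument inside $\ker y$ gives
$$\sum_ew_e^2(\partial_e\mu(y))\,a_e=\mu(y)\sum_{e:\,y(a_e)=0}w_ea_e.$$
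Multiply this by $Z$, add $\mu(y)$ times (7), and sum over $y$ with the factors $g_I(y)$. We obtain
$$\sum_ew_e^2\,(Z\,\partial_eP_I+P_I\,\partial_eZ)\,a_e=Z\sum_ew_eP_I(a_e)\,a_e=Z^2L\phi_I.$$
Insert Claim 20 and divide by $Z^2$. ∎

*Proof of Lemma 9.* Take a field of characteristic two with between $8r$ and $16r$ elements. Substitute independent uniform elements of it for the $w_e$, and reject if $L$ becomes singular. Otherwise Claim 21 remains valid after the substitution, because only $Z$ was inverted. It determines all $\phi_I$ in order of increasing $|I|$.

Since $y(\alpha_1)^2=y(\alpha_1)$, we have $P_{[k]}=Z\,\alpha_1^{\mathsf T}\phi_{[k]}$. Accept if this value is non-zero. No-instances are never accepted. On a yes-instance, $ZP_{[k]}$ is a non-zero polynomial of degree $2r-1$. By the Schwartz–Zippel lemma we accept with probability at least $3/4$.

For the running time, fix $e$, the size $j=|I|$ and the minimum $i=\min I$. The inner sums in (6) are then values of one subset convolution. Both factors are restrictions of $J\mapsto a_e^{\mathsf T}\phi_J$ to non-empty sets of size less than $j$, the first to $\min J=i$ and the second to $\min J>i$. A subset convolution takes $O(k^22^k)$ field operations [BHKK], and we need at most $k^2|N|$ of them. ∎

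*Proof of Lemma 11.* Consider a Set Cover instance with universe $[n]$, a family $\mathcal F$ of sets of size at most $\Delta$, and a bound $p\le n$. Close $\mathcal F$ under subsets. A cover by at most $p$ sets now exists if and only if $[n]$ is the symmetric difference of some $F_1,\dots,F_p\in\mathcal F$. Indeed, such sets cover $[n]$, and any cover can be made disjoint and padded with empty sets.

For $i\in[p]$, $F\in\mathcal F$ and $j\in[n]$, take the equations
$$\sum_{F\in\mathcal F}x_{i,F}=1,\qquad h_{i,F}=1+x_{i,F},\qquad m_j=\sum_{i\in[p]}\ \sum_{F\ni j}x_{i,F}.$$
The $h_{i,F}$ are the hypotheses and the $m_j$ the manifestations. An explanation exists if and only if some maximal consistent set is one. A maximal consistent set omits exactly one hypothesis $h_{i,F_i}$ for each $i$, and it determines all variables. It entails $M$ exactly if the symmetric difference of the $F_i$ is $[n]$. Splitting long equations with auxiliary variables settles $\mathsf{IL}_2$.

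For the other two co-clones, add a fresh variable $t$ to both $H$ and $M$. For $\mathsf{IL}_0$, replace the constant 1 by $t$. For $\mathsf{IL}_3$, add $t+1$ to one side of each equation with an odd number of variables. In both cases the new knowledge base agrees with the old one when $t=1$, and every explanation entails $t$. So explanations exist in both instances or in neither.

As $|M|\le n+1$, a faster algorithm would contradict the conjecture. ∎

### A.2 Parameter 'size of the explanation' |E|

*Proof of Lemma 14.* We use an intermediate problem. A *mixed system* has variables $x_i$ with explicitly listed domains, explicitly listed constraints of arity at most three, and equations $\sum_if_i(x_i)=b$. Each $f_i$ is a table of binary vectors. The parameter is the number of variables and listed constraints.

*From mixed systems to MLD.* Replace each listed constraint by a variable ranging over its tuples. Add equations stating that the binary name of each component equals the binary name of the value of the corresponding variable. Concatenate all equations into one equation $\sum_{i=1}^pf_i(x_i)=b$.

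Output the vectors $(\mathbf e_i,f_i(c))$, where $c$ ranges over the domain of $x_i$ and $\mathbf e_i\in\mathbb F_2^p$ is the $i$-th unit vector. The target is $(1,\dots,1,b)$ and the bound is $p$. The first $p$ coordinates force a solution to use exactly one vector for each variable. So the reduction is correct.

*From abduction to mixed systems.* Unsatisfiable knowledge bases and the candidate $E=\emptyset$ are handled directly, so let $s\ge1$. Let $b_1,\dots,b_\rho$ be a basis of the span of $\lambda(M)$. If $\rho>s$, we reject by Lemma 5. Otherwise we build the following system.

- Variables $h_1,\dots,h_s$ range over $H$. For $\mathrm{ABD}_=$ we add the constraints $h_i\ne h_j$ for $i\ne j$.
- For $i\in[s]$ and $j\in[\rho]$, a variable $c_{ij}$ ranges over $\{0\}\cup\lambda(H)$, subject to $c_{ij}\in\{0,\lambda(h_i)\}$. We add the equations $\sum_ic_{ij}=b_j$.
- For each $T\subseteq[s]$, a variable $j_T$ ranges over the coordinates. For $i\in T$, a bit $\beta_{T,i}$ is constrained to equal $\lambda(h_i)[j_T]$. We add the equation $u[j_T]+\sum_{i\in T}\beta_{T,i}=1$.

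The second group can be satisfied if and only if the span of the $\lambda(h_i)$ contains $\lambda(M)$. The third can be satisfied if and only if each subset sum of the $\lambda(h_i)$ differs from $u$ in some coordinate. Lemma 5 gives correctness. The parameter is $O(s2^s)$. ∎

*Proof of Lemma 15.* Assume $n\ge1$ and add the vector $a_0=0$. The question is now whether $b$ is a sum of exactly $k$ of the vectors, with repetitions allowed.

Put $\ell=\lceil\log_2(n+1)\rceil$. Apply a uniformly random linear map into $\mathbb F_2^{(k+2)\ell}$ to all $a_i$ and to $b$. Solutions are preserved. Each of the at most $(n+1)^k$ non-solutions becomes a solution with probability $2^{-(k+2)\ell}$. So a no-instance is preserved with probability at least $3/4$.

Cut the hashed vectors into $k+2$ blocks of $\ell$ bits. Form a structure on the indices and the elements of $\mathbb F_2^\ell$. Give it relations for the blocks of the $a_i$, for the blocks of $b$, and for addition in $\mathbb F_2^\ell$. Its size is polynomial in $n$ and $k$. An existential sentence with $O(k^2)$ variables chooses $k$ indices, their blocks and all partial sums, and checks the result against $b$. Model checking of such sentences is in W[1] by Proposition 2. ∎
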